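# Lowering the Exponent in the Representation of the Symbol Error Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajan and Tepedelenlioğlu showed that the symbol error rate of the minimum distance detector in white Gaussian noise equals $\rho^{n/2-1}$ times a completely monotone function of the signal to noise ratio $\rho$, where $n\ge2$ is the dimension of the constellation. It is shown here that a strictly smaller exponent works for every constellation with $n\ge3$. For fixed $n\ge4$, $M$ points and arbitrary priors, the reduction that can be guaranteed has exact order $M^{-2/(n-1)}$. For equiprobable symbols, the exponent drops by a small absolute constant whenever $n\ge5$, while no reduction is uniform over all constellations in dimension three or four. For equal-energy constellations with $n\ge3$, the exponent drops to $(n-3)/2$, which is optimal when the priors are arbitrary. In particular, every three-dimensional equal-energy constellation has a completely monotone symbol error rate.

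## I. Introduction

Power allocation and the analysis of fading channels both depend on the shape of the symbol error rate (SER) as a function of the signal to noise ratio (SNR) $\rho$. The most convenient case is a completely monotone (c.m.) SER, which is convex and whose fading averages can be compared through Laplace transforms [5]. In general, the distance from this case is measured by the smallest $p$ for which the SER is $\rho^p$ times a c.m. function.

Loyka, Kostina and Gagnon proved that the SER is convex in dimensions one and two, and at high SNR in every dimension [2]. They later sharpened the threshold [3]. Rajan and Tepedelenlioğlu [1, Theorem 1] obtained the representation above with $p=N^*/2-1$, where $N^*\ge2$ is the rank of the constellation matrix. They noted that some constellations, such as the cube, admit a smaller exponent, and asked which geometries give a c.m. SER when $N^*>2$. Dulek [4] gave a similar representation for the probability of correct decision. To the author's knowledge, the general exponent of [1] has not been lowered.

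Related questions arise in geometry. For equiprobable symbols, the SER is determined by the volume of a union of congruent balls as a function of the radius. The monotonicity behind [1] then corresponds to that of Kneser and Stachó [6]. Volumes of polyhedra cut by a growing ball are studied in work on the Kneser–Poulsen conjecture [7], [8]. In particular, Wu and Peng [8] show that such a volume in $\mathbb R^m$, $m\ge3$, is convex in the squared radius when there are at most $m-1$ facets. Decision regions can have any number of facets, so quantitative estimates are needed here instead.

In this work, the exponent of [1] is lowered for every constellation of affine dimension $n\ge3$. The table gives the reduction below $n/2-1$ that can be guaranteed over each class of $M$-point constellations.

| Class of constellations | Largest guaranteed reduction |
|---|---|
| Arbitrary priors, fixed $n\ge4$, given $M$ | of exact order $M^{-2/(n-1)}$ |
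| Equiprobable, $n\ge5$, all $M$ | between an absolute $\epsilon_0>0$ and $3$ |
| Equiprobable, $n=3$ or $4$, all $M$ | $0$, although each constellation has a positive one |
| Equal energy, arbitrary priors, $n\ge3$, all $M$ | exactly $1/2$ |

Several ingredients are borrowed. Integration over the cones spanned by facets follows Craig [9] and [1], and the conical geometry of equal-energy signals goes back to Shannon [10]. The use of Hölder's inequality over facets is familiar from polytopal approximation of the ball; see, e.g., [11]. Dimensions four and five are treated by adapting Lenz's construction and Erdős's forbidden subgraph argument for unit distances [12].

Sections II and III contain the background and the model. The theorems are stated in Section IV and applied in Section V. Section VI concludes, and the proofs are in the appendices.

The following notation is used. Vectors are boldface, $x_+=\max(x,0)$, and logarithms are natural. The closed ball of radius $r$ about the origin is $\mathcal B(r)$, and $\mathcal B=\mathcal B(1)$. The unit ball of $\mathbb R^d$ has volume $\kappa_d$. The volume $|\cdot|$ of a subset of a polyhedron or face is taken in the dimension of that polyhedron or face. Measures on spheres have total mass one. The Gaussian tail function is $\mathcal Q$.

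## II. Mathematical Preliminaries

### A. Complete Monotonicity

A smooth function $f$ on $(0,\infty)$ is c.m. if $(-1)^jf^{(j)}\ge0$ for all $j\ge0$. By Bernstein's theorem, this means that $f(\rho)=\int e^{-\rho u/2}\,d\mu(u)$ for a positive measure $\mu$ on $[0,\infty)$. The class is closed under products, finite-valued positive mixtures and pointwise limits [13]. It contains $\rho^{-a}$ and $\mathcal Q(a\sqrt\rho)$ for $a\ge0$. If $f(\rho)=O(\rho^ae^{-\rho u_0/2})$ as $\rho\to\infty$, then $\mu$ has no mass below $u_0$. Write
$$\mathcal Lg(\rho)=\int_0^\infty e^{-\rho u/2}g(u)\,du .$$

### B. Fractional Derivatives

Let $g\ge0$ be locally bounded, of polynomial growth, and zero on the negative axis. For $0<\epsilon<1$, its Marchaud derivative [14] is, up to a constant,
$$D_\epsilon g(u)=\epsilon\int_0^\infty\frac{g(u)-g(u-s)}{s^{1+\epsilon}}\,ds .$$
Suppose that $u\mapsto\int_0^\infty(g(u-s)-g(u))_+s^{-1-\epsilon}ds$ has a finite transform. Then the order of integration can be exchanged, and
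$$\mathcal L[D_\epsilon g]=\Gamma(1-\epsilon)(\rho/2)^\epsilon\,\mathcal Lg .\tag{1}$$

Two necessary conditions follow from Bernstein's theorem and uniqueness of Laplace transforms. First, if $0<\epsilon<1$ and $\rho^\epsilon\mathcal Lg$ is c.m., then the continuous function $\int_0^ug(s)(u-s)^{-\epsilon}ds$ is nondecreasing. Comparing its values at $u$ and $u+d$, where $d>0$, gives
$$\mathbb E\,g(u+dU)\ge\mathbb E\,g(u-dV).\tag{2}$$
Here $U$ has density $(1-\epsilon)(1-x)^{-\epsilon}$ on $(0,1)$, and $V$ has density $(1-\epsilon)(x^{-\epsilon}-(1+x)^{-\epsilon})$ on $(0,\infty)$.

Second, if $g$ is continuous, $\epsilon>0$ and $\rho^{1+\epsilon}\mathcal Lg$ is c.m., then
$$g(u)=\int(u-s)_+^\epsilon\,d\mu(s)\quad\text{for some }\mu\ge0.\tag{3}$$
If $g$ also vanishes on $[0,u_0]$, then $\mu$ has no mass below $u_0$. Hence
$$g(u)/(u-u_0)^\epsilon\ \text{ is nondecreasing for }u>u_0.\tag{4}$$

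### C. Convex Bodies and Spherical Caps

Let a convex body in $\mathbb R^m$, $m\ge2$, have volume $\kappa_m v$ and Gauss curvature $K$, which is defined almost everywhere on its boundary. The affine isoperimetric inequality [15, Section 10.5] states that
$$\int K^{1/(m+1)}\,dS\le m\kappa_m\,v^{(m-1)/(m+1)}.\tag{5}$$
Lévy's isoperimetric inequality [16] states that, among subsets of a sphere with a given measure, a cap has the smallest geodesic $\delta$-neighborhood, for every $\delta>0$.

Put $b_d=\kappa_{d-1}/(d\kappa_d)$. A cap of angular radius $\varphi$ on the unit sphere of $\mathbb R^d$ has measure $a(\varphi)=(d-1)b_d\int_0^\varphi\sin^{d-2}x\,dx$. For $\varphi<\pi/2$ this gives
$$b_d\sin^{d-1}\varphi\le a(\varphi)\le b_d\sin^{d-1}\varphi/\cos\varphi .\tag{6}$$
Since $a(\pi/2)=1/2$, we have $b_d\le1/2$ for $d\ge2$, and $b_d\ge1/(2d-2)\ge2^{1-d}$ for $d\ge3$.

## III. System Model

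The receiver observes $\mathbf y=\mathbf s+\mathbf z$, where $\mathbf z\sim\mathcal N(\mathbf 0,\rho^{-1}\mathbf I)$. The symbol $\mathbf s$ is drawn with fixed priors from $M\ge2$ distinct points $\mathbf s_1,\dots,\mathbf s_M$ with minimum distance $d_{\min}$. The detector returns the point nearest to $\mathbf y$. Let $\mathcal K_i$ be the Voronoi region of $\mathbf s_i$, translated so that $\mathbf s_i$ is the origin. The SER is
$$P_e(\rho)=\sum_i\Pr[\mathbf s=\mathbf s_i]\,\Pr[\mathbf z\notin\mathcal K_i].$$

Noise orthogonal to the affine hull of the constellation does not affect the decision. That hull is therefore identified with $\mathbb R^n$, and $n$ is called the *dimension*. It satisfies $n\le N^*$, with equality after a translation.

**Definition 1 (Gain).** An exponent $p$ is *admissible* if $P_e(\rho)=\rho^pf_{\rm cm}(\rho)$ with $f_{\rm cm}$ c.m. The *gain* is $\Delta=n/2-1-p^*$, where $p^*$ is the smallest admissible exponent.

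By Section II-A, the admissible exponents form the half-line $[p^*,\infty)$. Also $p^*\ge0$, since a positive c.m. function cannot tend to zero at the origin. In these terms, [1, Theorem 1] states that $\Delta\ge0$ for $n\ge2$. By the union bound, the measure representing $f_{\rm cm}$, with kernel $e^{-\rho u/2}$, is supported on $[d_{\min}^2/4,\infty)$ for every admissible $p$.

## IV. Exponents of Multi-Dimensional Constellations

### A. Arbitrary Constellations and Priors

The exponent can be lowered if the rate at which a growing ball sweeps out the facets never falls too abruptly. The following lemma controls this for one facet.

**Lemma 1.** Let $\mathcal P\subseteq\mathbb R^m$, $m\ge2$, be a polyhedron, not necessarily containing the origin. Put $w(u)=|\mathcal P\cap\mathcal B(\sqrt u)|/\kappa_m$, with $w(u)=0$ for $u\le0$.

(a) For $u>0$,
$$w'(u)\le\tfrac m2\,u^{-1/(m+1)}w(u)^{1-2/(m+1)}\le\tfrac m2\,w(u)^{1-2/m}.$$

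(b) Suppose $\nu=w(1)>0$, and let $e$ range over the facets of $\mathcal P$ that meet the open unit ball. There are numbers $0\le q_e\le|e\cap\mathcal B|/\kappa_{m-1}$ with $\sum_eq_e\le\nu$ such that, for $0<s\le\nu^{2/m}/2$,
$$w'(1-s)-w'(1)\le2m\,\nu^{-2/m}\sum_e\min\big\{q_e,\ \sqrt{ms}\;q_e^{1-1/(m-1)}\big\}.$$

(c) Suppose also that there are at most $L\ge1$ such facets. For $0<\gamma\le1/2$ and $0<\epsilon\le\gamma/24$,
$$\int_0^\infty\frac{(w'(1-s)-w'(1))_+}{s^{1+\epsilon}}\,ds\le\frac{24}{\gamma}\,m^{1+\epsilon}\,\nu^{1-2/(m+1)}\Big(\frac L\nu\Big)^{\gamma/(m+1)}.$$

*Proof:* See Appendix A.

**Theorem 1.** For every constellation of dimension $n\ge3$ and all priors, $\Delta>0$. If $n\ge4$ and $\Lambda=M^{2/(n-1)}$, then $P_e(\rho)=\rho^pf_{\rm cm}(\rho)$ with $f_{\rm cm}$ c.m. whenever
$$p\ \ge\ \frac n2-1-\frac1\Lambda\max\Big\{c_n,\ \frac1{2400\log(e\Lambda)}\Big\},\tag{7}$$
where $c_n>0$ depends only on $n$.

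*Proof:* See Appendix B.

The first term in the maximum has the optimal order in $M$, by Theorem 4 below. The second shows that the gain stays bounded away from zero, uniformly in $n\ge4$, when the number of bits per dimension is bounded.

### B. Equiprobable Constellations

With equal priors, the dependence on $M$ disappears from dimension five on. An individual region may still behave badly, but it then has many close neighbors, and these compensate for it in the average.

**Theorem 2.** There is an absolute constant $\epsilon_0>0$ such that the exponent $n/2-1-\epsilon_0$ is admissible for every equiprobable constellation of dimension $n\ge5$.

*Proof:* See Appendix C.

### C. Equal-Energy Constellations

**Theorem 3.** Let a constellation of dimension $n\ge3$ lie on a sphere. For all priors, the exponent $(n-3)/2$ is admissible. Moreover, $-\rho^{-(n-3)/2}P_e'(\rho)$ is c.m., with representing measure supported on $[d_{\min}^2/4,\infty)$.

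*Proof:* See Appendix D.

**Corollary 1.** For all priors, the SER is c.m. for every equal-energy constellation in $\mathbb R^3$, and for every constellation with at most four points.

*Proof:* The case $n\le2$ is [1, Corollary 1]. Four affinely independent points lie on a sphere, so Theorem 3 covers the rest. ∎

This gives a sufficient geometric condition of the kind sought in [1], and contains the cube as a special case. By part (a) of the next theorem, four points cannot be replaced by five.

### D. Limits on the Gain

**Theorem 4.** Let $\epsilon>0$. The following constellations exist, all with strictly positive priors:

(a) an equiprobable five-point constellation with $n=3$ and $\Delta<\epsilon$;

(b) an equiprobable constellation with $n=4$ and $\Delta<\epsilon$;

(c) for each $n\ge3$, an equiprobable constellation with $\Delta<3$;

(d) for each $n\ge4$ and all large $M$, an $M$-point constellation with $\Delta\le C_nM^{-2/(n-1)}$, where $C_n$ depends only on $n$;

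(e) for each $n\ge3$, an equal-energy constellation with $\Delta<1/2+\epsilon$.

*Proof:* See Appendix E.

### E. Extension to Compound Gaussian Noise and Complex Constellations

Suppose the noise is multiplied by $\sqrt W$, where $W$ is an independent positive random variable. The SER becomes
$$\mathbb E\,P_e(\rho/W)=\rho^p\,\mathbb E[W^{-p}f_{\rm cm}(\rho/W)].$$
The last factor is a finite-valued mixture of c.m. functions, so every admissible exponent remains admissible. Complex constellations in circularly symmetric noise are covered by identifying $\mathbb C^N$ with $\mathbb R^{2N}$ and taking $n$ to be the real dimension. Both reductions are as in [1].

## V. Applications

Consider coherent detection over a quasi-static fading channel with power gain $X$, so that the average SER is $\mathbb E\,P_e(\rho X)$. For the constellations of Corollary 1, the Laplace transform ordering of [5] applies. That is, if $\mathbb E e^{-tX_2}\le\mathbb E e^{-tX_1}$ for all $t>0$, then
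$$\mathbb E\,P_e(\rho X_2)\le\mathbb E\,P_e(\rho X_1)\quad\text{for all }\rho>0.$$
By Jensen's inequality, fading with $\mathbb EX=1$ never lowers the SER of these constellations.

For equal-energy constellations with $n\ge3$, Theorem 3 writes $-P_e'$ as $\rho^{(n-3)/2}e^{-\rho d_{\min}^2/8}$ times a nonnegative nonincreasing function. The SER is therefore convex for $\rho\ge4(n-3)/d_{\min}^2$. In the same notation, the threshold of [3, Theorem 2] for general constellations is $4(n-2)/d_{\min}^2$.

## VI. Conclusions

The exponent $n/2-1$ is never the smallest one for a constellation of dimension $n\ge3$. For arbitrary priors, the worst-case gain has been determined up to a constant factor in each dimension $n\ge4$, and exactly for equal-energy signals. For equiprobable signals, a uniform gain exists precisely when $n\ge5$. The constant $\epsilon_0$ obtained here is very small. Its best value, which is at most $3$, remains open, as does a full geometric description of the constellations with a c.m. SER.

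## Appendix A: Proof of Lemma 1

Let $\beta(u)$ be the fraction of the sphere of radius $\sqrt u$ that lies in $\mathcal P$. Then $w'(u)=\frac m2u^{m/2-1}\beta(u)$. This is continuous for $u>0$, because $\partial\mathcal P$ meets each sphere in a null set.

**(a)** Apply (5) to $u^{-1/2}\mathcal P\cap\mathcal B$. Its curvature is one on the spherical part of its boundary, so $\beta\le(w/u^{m/2})^{(m-1)/(m+1)}$. This is the first inequality. The second follows from $u\ge w^{2/m}$.

**(b)** Let $\mathbf x_0$ be the point of $\mathcal P$ nearest to the origin. For $\mathbf x\in\mathcal P$ we have $\langle\mathbf x-\mathbf x_0,\mathbf x_0\rangle\ge0$, and so $\|\mathbf x-\mathbf x_0\|^2\le\|\mathbf x\|^2-\|\mathbf x_0\|^2$. Comparing volumes gives $1-\|\mathbf x_0\|^2\ge\nu^{2/m}$.

Let $\boldsymbol\omega$ be a uniform random direction. Let $R\in[0,\infty]$ and $\ell_u$ be the distances at which the ray from $\mathbf x_0$ in this direction leaves $\mathcal P$ and $\mathcal B(\sqrt u)$. If $R>0$, then $c=\langle\boldsymbol\omega,\mathbf x_0\rangle\ge0$. For $u>\|\mathbf x_0\|^2$ we have $\ell_u^2+2c\ell_u=u-\|\mathbf x_0\|^2$ and $w(u)=\mathbb E\min(R,\ell_u)^m$. Therefore
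$$w'(u)=\mathbb E[g_u;\ \ell_u<R],\qquad g_u=\frac{m\,\ell_u^{m-1}}{2(\ell_u+c)}\le\frac{m\,\ell_u^m}{u-\|\mathbf x_0\|^2}.$$
When $c\ge0$, the function $g_u$ is nondecreasing in $u$, since $m\ge2$. Hence
$$w'(1-s)-w'(1)\le\mathbb E[g_{1-s};\ \ell_{1-s}<R\le\ell_1]\le2m\nu^{-2/m}\,\mathbb E[R^m;\ \ell_{1-s}<R\le\ell_1].$$

Put $v_e(u)=|e\cap\mathcal B(\sqrt u)|/\kappa_{m-1}$. Let $\kappa_mq_e$ be the volume of the cone with apex $\mathbf x_0$ and base $e\cap\mathcal B$. These cones have disjoint interiors and heights at most one. Thus $\sum q_e\le\nu$ and $q_e\le b_mv_e(1)\le v_e(1)$. The last expectation above equals
$$\sum_eq_e\big(1-v_e(1-s)/v_e(1)\big).$$
Each bracket is at most one. It suffices to show that it is also at most $\sqrt{ms}\,v_e(1)^{-1/(m-1)}$.

For $m\ge3$, apply (a) in the hyperplane of $e$. This bounds the bracket by $ms\,v_e(1)^{-2/(m-1)}$, and a number in $[0,1]$ is at most its square root. For $m=2$, a line meets the annulus $1-s<\|\mathbf x\|^2\le1$ in total length at most $2\sqrt s$, which gives the same bound.

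**(c)** Write $n=m+1$, $Y=(L/\nu)^{2/(m-1)}$ and $s_0=1/(mY^2)\le\nu^{2/m}/2$. For $s\le s_0$, part (b) and Hölder's inequality give
$$w'(1-s)-w'(1)\le2m\nu^{1-2/m}\sqrt{msY}\le2m\nu^{1-2/n}\sqrt{s/s_0},$$
where $Y^{-1/2}\le\nu^{1/(m-1)}$ was used. For $s_0\le s\le1/m$, part (a) gives $w'(1-s)\le m\nu^{1-2/n}$. The range $s\ge1/m$ contributes at most $m^{1+\epsilon}\int_0^1w'=m^{1+\epsilon}\nu$. The whole integral is therefore at most
$$m^{1+\epsilon}\nu^{1-2/n}\,Y^{2\epsilon}(6+2\log Y).$$
Since $Y\le(L/\nu)^{6/n}$, we have $Y^{2\epsilon}\le(L/\nu)^{\gamma/(2n)}$ and $6+2\log Y\le(24/\gamma)(L/\nu)^{\gamma/(2n)}$. ∎

## Appendix B: Proof of Theorem 1

From here on, $m=n-1$, $k=n/2$ and $p=k-1-\epsilon$. It suffices to treat one Voronoi region $\mathcal K$. The claim is first reduced to the positivity of a fractional derivative. Its positive part is then bounded by isoperimetry, and its negative part by Lemma 1.

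### Step 1: Reduction

Let $\mathcal K$ have facets $\mathcal F_j$, with outer unit normals $\mathbf a_j$, in hyperplanes at distances $h_j>0$ from the origin. Let $A(u)$ be the fraction of the sphere of radius $\sqrt u$ outside $\mathcal K$. This function is nondecreasing. Put
$$F(u)=u^{k-1}A(u),\quad w_j(u)=\frac{|\mathcal F_j\cap\mathcal B(\sqrt u)|}{\kappa_m},\quad H_j=b_nh_jw_j',\quad H=\sum_jH_j .$$
A facet element $d\mathbf x$ subtends the solid angle $h_j\|\mathbf x\|^{-n}d\mathbf x$. Hence $u^kA'=H$ and $(uF)'=kF+H$. In polar coordinates,
$$P(\rho):=\Pr[\mathbf z\notin\mathcal K]=\frac{(\rho/2)^k}{\Gamma(k)}\,\mathcal LF(\rho).\tag{8}$$
Differentiating and integrating by parts gives, for every real $\epsilon$,
$$-\big(\rho^{-p}P\big)'=\frac{\rho^\epsilon\,\mathcal LG}{2^k\Gamma(k)},\qquad G=pF+H.\tag{9}$$
Thus $\rho^{-p}P$ is c.m. if and only if $\rho^\epsilon\mathcal LG$ is. By (1), it is enough to prove that $D_\epsilon G\ge0$ almost everywhere. The integrability needed for (1) is checked in Step 3.

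Replacing $\mathcal K$ by $\mathcal K/\sqrt u$ moves the point $u$ to $1$ and divides $D_\epsilon G$ by $u^{k-1-\epsilon}$. We therefore work at $u=1$ and write $A=A(1)$. After excluding finitely many $u$, no $h_j$ equals one. If $A=0$, then $D_\epsilon G(1)=0$, so assume $A>0$. Let $0<\gamma\le1/2$ and $0<\epsilon\le\gamma/24$.

### Step 2: The positive part

We claim that
$$G(1)\ge\tfrac m{20}A^{1-2/m}.\tag{10}$$
Since $p\ge m/5$, this is clear for $A\ge1/2$. Otherwise write $A=a(\varphi)$ with $\varphi<\pi/2$. The directions counted by $A(u)$ form a union of caps of radii $\varphi_j=\arccos(h_j/\sqrt u)$. At $u=1$ we have $\varphi_j\le\varphi$, so $d\varphi_j/du=\frac12\cot\varphi_j\ge\frac12\cot\varphi$. Lévy's inequality and (6) give
$$H(1)=A'(1)\ge\tfrac12a'(\varphi)\cot\varphi\ge\tfrac m2A\cot^2\varphi .$$
Hence $G(1)\ge\frac m5A/\sin^2\varphi\ge\frac m5A(b_n/A)^{2/m}$. Now (10) follows from $b_n\ge2^{-m}$.

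Split the integral defining $D_\epsilon G(1)$ at any $\sigma>0$. Since $F$ is nondecreasing and $\int_0^1G\le\int_0^1(uF)'=A$,
$$D_\epsilon G(1)\ge\sigma^{-\epsilon}\Big(G(1)-\frac{\epsilon A}\sigma\Big)-\epsilon\int_0^\sigma\frac{(H(1-s)-H(1))_+}{s^{1+\epsilon}}\,ds.\tag{11}$$

### Step 3: The explicit bound and dimension three

Only facets with $w_j(1)>0$ matter. For these, define
$$t_j=\sqrt{1-h_j^2},\qquad\nu_j=w_j(1)/t_j^m\le1,\qquad\lambda_j=b_nh_jt_j^m\nu_j .$$
The cone from the origin over $\mathcal F_j\cap\mathcal B$ has volume $\kappa_n\lambda_j$. The radial projection of $\mathcal F_j\cap\mathcal B$ to the unit sphere therefore has measure at least $\lambda_j$. Together with (6), this gives
$$\sum_j\lambda_j\le\min\{A,\ |\mathcal K\cap\mathcal B|/\kappa_n\},\qquad\lambda_j/\nu_j\le A.\tag{12}$$

Let $L$ be an upper bound on the number of $j$ with $h_j<1$. Apply Lemma 1(c) to $(\mathcal F_j-h_j\mathbf a_j)/t_j$ to get
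$$E_j:=\int_0^\infty\frac{(H_j(1-s)-H_j(1))_+}{s^{1+\epsilon}}ds\le\frac{24}\gamma m^{1+\epsilon}\lambda_jt_j^{-2-2\epsilon}\nu_j^{-2/n}\Big(\frac L{\nu_j}\Big)^{\gamma/n}.\tag{13}$$
In particular, $E_j\le C(n,M,\gamma)\,t_j^{-2\epsilon}$. Before rescaling, the function that must be integrable in (1) is thus at most a constant times $u^{k-1}\sum_{h_j^2<u}(u-h_j^2)^{-\epsilon}$. This has a finite transform.

Put $\theta=2(1+\epsilon)/m$ and take $\sigma=A/G(1)$ in (11). By (10), and since $(1-\epsilon)20^{-1-\epsilon}\ge1/25$,
$$D_\epsilon G(1)\ge\tfrac1{25}m^{1+\epsilon}A^{1-\theta}-\epsilon\sum_jE_j.\tag{14}$$

Suppose $n=3$. Near the point $h_j\mathbf a_j$, the facet $\mathcal F_j$ is empty or coincides with a cone with that apex. So $w_j'$ is constant on an interval to the right of $h_j^2$. Consequently there is $t_0>0$, depending on the original region but not on the rescaling, such that $E_j=0$ whenever $t_j<t_0$. With $\gamma=1/2$, the sum in (14) is then bounded uniformly in the rescaling and in $\epsilon$. The first term is at least $1/25$. This proves $\Delta>0$ for $n=3$.

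Now let $n\ge4$. Substituting $t_j^{-m}\le h_j\nu_j/\lambda_j$ in (13) and (14) gives
$$D_\epsilon G(1)\ge\frac{m^{1+\epsilon}}{25}\Big(A^{1-\theta}-\frac{600\epsilon}\gamma\Psi\Big),\qquad\Psi=L^{\gamma/n}\sum_j\lambda_j^{1-\theta}h_j^\theta\,\nu_j^{\theta-(2+\gamma)/n}.\tag{15}$$
Here $\theta\ge2/n$ and $\theta+\gamma/n<1$. By (12) and Hölder's inequality,
$$\Psi\le(LA)^{\gamma/n}\sum_j\lambda_j^{1-\theta-\gamma/n}\le A^{1-\theta}L^{\theta+2\gamma/n}.\tag{16}$$
Take $L=M$, $\gamma=1/(2\log(e\Lambda))$ and $\epsilon=\gamma/(1200\Lambda)$. Then $L^{\theta+2\gamma/n}\le\Lambda^{1+\epsilon+\gamma}\le2\Lambda$, so $D_\epsilon G(1)\ge0$. This proves (7) with the second term of the maximum.

### Step 4: Removal of the logarithm

In this step $n\ge4$, and constants $C$ depend only on $n$. Put $r=(A/M)^{1/m}$, so that $Mr^{m-2}=Ar^{-2}$. We show that
$$H(1-sr^2)-H(1)\le CAr^{-2}s^\alpha\quad(0<s\le1),\qquad\alpha=\frac1{2m^2n^2}.\tag{17}$$
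Lemma 1(a) gives $H_j(u)\le C\lambda_j^{1-2/m}$ for $u\le1$. Hölder's inequality gives $\sum_j\lambda_j^{1-2/m}\le Ar^{-2}$. So we may assume $s\le1/4$. Put $T=s^{-1/(4mn)}$ and $\Theta=T^{2m}$, so that $\sqrt s=\Theta^{-n}$.

The facets with $\lambda_j<r^m/T$ contribute at most $CAr^{-2}T^{-(1-2/m)}$ to (17). Those with $\lambda_j>Tr^m$ contribute at most $CAr^{-2}T^{-2/m}$, by (12). Every other facet satisfies
$$t_j^2\nu_j^{2/m}\ge\lambda_j^{2/m}\ge r^2/T\ge2sr^2.\tag{18}$$
For these, the first inequality of Lemma 1(a) gives
$$H_j(1-sr^2)\le Ch_jt_j^{m-2}\nu_j^{1-2/n}\le C\lambda_j^{1-2/m}(h_j\nu_j)^{2/(mn)}.$$
Those with $h_j\nu_j<1/T$ therefore contribute at most $CAr^{-2}T^{-2/(mn)}$. All three contributions are at most $CAr^{-2}s^\alpha$.

Call the remaining facets *regular*. They satisfy $r/T\le t_j\le2Tr$ and $\nu_j\ge1/T$. By (18), Lemma 1(b) applies and yields
$$H_j(1-sr^2)-H_j(1)\le CT^{2m-2}r^{m-2}\sum_{e\subset\mathcal F_j}\min\Big\{\frac{h_j|e\cap\mathcal B|}{r^{m-1}},\ \sqrt s\Big\}.\tag{19}$$
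The sum is over the faces $e=\mathcal F_j\cap\mathcal F_l$ of dimension $n-2$. Let $\psi_e$ be the angle between $\mathbf a_j$ and $\mathbf a_l$.

*Large angles.* Apply the divergence theorem on $\mathcal F_j\cap\mathcal B$ to the field $\mathbf x-h_j\mathbf a_j$. Dropping the nonnegative spherical boundary term gives
$$\sum_{e\subset\mathcal F_j}\frac{h_l-h_j\cos\psi_e}{\sin\psi_e}\,|e\cap\mathcal B|\le m|\mathcal F_j\cap\mathcal B|.$$
The convex set $\mathcal K\cap\mathcal B$ has no more surface area than $\mathcal B$, so $\sum_j|\mathcal F_j\cap\mathcal B|\le n\kappa_nA$. Each $e$ lies in two facets. Summing over all facets thus gives
$$\sum_e(h_j+h_l)\tan(\psi_e/2)\,|e\cap\mathcal B|\le CA .$$
Hence the minima in (19) with $\psi_e\ge\Theta r$, summed over all regular $j$, total at most $CA/(\Theta r^m)=CM/\Theta$.

*Small angles.* Fix $l$. If $j$ is regular and $\psi_e<\Theta r$, the radial projection of $\mathcal F_j\cap\mathcal B$ lies within angle $\Theta r+\arcsin t_j\le C\Theta r$ of $\mathbf a_l$. These projections have disjoint interiors, and each has measure at least $r^m/T$. So there are at most $C\Theta^mT$ such $j$. Summed over $l$, these minima total at most $CM\Theta^mT\sqrt s=CMT/\Theta$.

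The regular facets thus contribute at most $CT^{2m-1}Mr^{m-2}/\Theta=CAr^{-2}/T$. This proves (17).

Finally, take $\sigma=r^2$ in (11), with $\epsilon\le\alpha/2$. Since $Ar^{-2}=\Lambda A^{1-2/m}$, (10) and (17) give
$$D_\epsilon G(1)\ge r^{-2\epsilon}A^{1-2/m}\big(m/20-C\epsilon\Lambda\big).$$
This is nonnegative for $\epsilon=c_n/\Lambda$ with $c_n$ small. ∎

## Appendix C: Proof of Theorem 2

A subscript $i$ now refers to the region $\mathcal K_i$, and all constants are absolute. Take $\gamma=1/100$ and $\epsilon\le\gamma/24$. The rescaling in Appendix B has the same factor for every region. By (15), it is therefore enough to prove
$$\sum_i\Psi_i\le C_1\sum_iA_i^{1-\theta}.\tag{20}$$
One can then take $\epsilon_0=\gamma/(600C_1)$, with $C_1\ge1$.

### Step 1: Localization

Choose a maximal subset $\mathcal X$ of the constellation with mutual distances at least one. Assign each constellation point to some $\mathbf x\in\mathcal X$ within distance one. This splits the constellation into groups. Let $L_{\mathbf x}$ count the constellation points within distance $3$ of $\mathbf x$. By volume packing, each point is counted for at most $7^n$ choices of $\mathbf x$.

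Fix a group and write $L=L_{\mathbf x}$. If $\mathbf s_i$ is in the group and shares a facet with $\mathbf s_j$ for which $h<1$, then $\mathbf s_j$ is counted by $L$. So this $L$ may be used in $\Psi_i$, and the group has at most $L^2$ relevant pairs $(i,j)$. The sets $\mathbf s_i+(\mathcal K_i\cap\mathcal B)$ have disjoint interiors and lie within distance $2$ of $\mathbf x$. By (12),
$$\sum_{(i,j)}\lambda_{ij}\le2^n.\tag{21}$$
Steps 2 and 3 will show that
$$\sum_{i\text{ in the group}}\Psi_i\le C\,2^nL^{1-1/500}.\tag{22}$$

Assume this for now. Choose $C_0$ so large that $L>C_0^n$ implies both $C2^nL^{1-1/500}\le7^{-n}L/2$ and $2\cdot4^n\le L/2$. In groups with $L\le C_0^n$, (16) gives $\Psi_i\le C_0^3A_i^{1-\theta}$.

If $A_i\le1/2$, then $|\mathcal K_i\cap\mathcal B|\ge\kappa_n/2$. At most $2\cdot4^n$ such points lie within distance $3$ of $\mathbf x$. So when $L_{\mathbf x}>C_0^n$, at least half of the points it counts have $A_i>1/2$. These groups together contribute at most
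$$\sum_{L_{\mathbf x}>C_0^n}7^{-n}L_{\mathbf x}/2\le\#\{i:A_i>1/2\}\le2\sum_iA_i^{1-\theta}.$$
Thus (20) holds with $C_1=C_0^3+2$.

### Step 2: Proof of (22) for $n\ge6$

Use the first inequality of (16), then (21) and Hölder's inequality. They bound the sum by $2^nL^{2\theta+3\gamma/n}$. The exponent is at most $\frac45(1+\epsilon)+\gamma/2<0.81$.

### Step 3: Proof of (22) for $n=5$

Now $\theta=(1+\epsilon)/2$ and $\theta-(2+\gamma)/5\ge1/20$. By (15) and Hölder's inequality, the sum in (22) is at most $L^{1/500+2\epsilon}S^{1-\epsilon}$, where
$$S=\sum_{(i,j)}\lambda_{ij}^{1/2}(h_{ij}\nu_{ij})^{1/20}.$$
It suffices to show that $S\le CL^{1-1/200}$.

Pairs with $h\nu\le L^{-1/10}$ contribute at most $CL^{1-1/200}$, by (21) and the Cauchy–Schwarz inequality. Pairs with $\lambda\le L^{-2.1}$ or $\lambda\ge L^{-1.9}$ contribute at most $CL^{0.95}$. Let $\mathcal E$ be the set of remaining pairs, and let its size be $qL^2$. It contributes at most $C\sqrt q\,L$, so it suffices to prove $q\le CL^{-1/64}$.

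On $\mathcal E$ we have $t^4=\lambda/(b_5h\nu)\le16L^{-1.8}$. With $\delta=4L^{-0.9}$, this gives $t^2\le\delta$ and
$$0\le4-\|\mathbf s_i-\mathbf s_j\|^2\le4\delta.\tag{23}$$

*Few partners lie near a plane.* Fix $i$ and a two-dimensional affine plane $\Pi$. Suppose $(i,j)\in\mathcal E$ and $\mathbf s_j$ is within $6\sqrt\delta$ of $\Pi$. The truncated facet lies within $t$ of $(\mathbf s_j-\mathbf s_i)/2$, and radial projection moves its points by at most $1-h\le t$. Its projection thus lies within $5\sqrt\delta$ of the plane $(\Pi-\mathbf s_i)/2$.

The uniform measure on the unit sphere of $\mathbb R^5$ projects to the uniform measure on the unit ball of $\mathbb R^3$. This neighborhood therefore has measure at most $(5\sqrt\delta)^3$. The projections have disjoint interiors, and each has measure at least $L^{-2.1}$. So there are at most $1000L^{3/4}$ such $j$. The same holds with $i$ and $j$ exchanged, since $h,t,\nu,\lambda$ are symmetric in the pair.

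*Complete bipartite configurations are nearly flat.* Consider $(i_1,\dots,i_4,j_1,\dots,j_4)$ with all sixteen pairs $(i_a,j_b)$ in $\mathcal E$, repetitions allowed. We claim that some point is within $6\sqrt\delta$ of the affine hull of the other three on its side.

Otherwise both sides span three-dimensional affine spaces in $\mathbb R^5$. These share a unit direction
$$\mathbf v=\sum_a x_a\mathbf s_{i_a}=\sum_b y_b\mathbf s_{j_b},\qquad\sum_a x_a=\sum_b y_b=0 .$$
If $x_a\ne0$, then $\mathbf v/x_a$ joins a point of the affine hull of the other three points to $\mathbf s_{i_a}$. Hence $|x_a|\le1/(6\sqrt\delta)$, and likewise for $y_b$. Then (23) gives the contradiction
$$2=2\|\mathbf v\|^2=\sum_{a,b}x_ay_b\big(4-\|\mathbf s_{i_a}-\mathbf s_{j_b}\|^2\big)\le\frac{64}{36}.$$

Choosing the exceptional point last shows that there are at most $8000L^{7+3/4}$ such configurations. Two applications of Jensen's inequality show that there are at least $q^{16}L^8$. Hence $q\le CL^{-1/64}$. ∎

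## Appendix D: Proof of Theorem 3

The sphere meets the affine hull in a sphere. Let $\mathbf o$ be its center, in the coordinates of one region $\mathcal K$. Every bisecting hyperplane contains $\mathbf o$, so each facet is a cone with apex $\mathbf o$. By the definition of $H$,
$$\mathcal LH(\rho)=\frac1{n\kappa_n}\sum_jh_j\int_{\mathcal F_j}e^{-\rho\|\mathbf x\|^2/2}d\mathbf x .$$
Write $\mathbf x=\mathbf o+\ell\boldsymbol\omega$ with $\|\boldsymbol\omega\|=1$, and put $c=-\langle\mathbf o,\boldsymbol\omega\rangle$. Then $\|\mathbf x\|^2=\|\mathbf o\|^2-c^2+(\ell-c)^2$. So $\sqrt\rho\,\mathcal LH$ is a positive mixture of the functions
$$e^{-\rho(\|\mathbf o\|^2-c^2)/2}\;\mathbb E\,\phi(Z/\sqrt\rho),\qquad\phi(x)=(c+x)_+^{n-2},$$
where $Z$ is standard normal. The first factor is c.m. because $|c|\le\|\mathbf o\|$. For the second,
$$\mathbb E\,\phi(Z/\sqrt\rho)=\phi(0)+\int_0^\infty\big(\phi'(x)-\phi'(-x)\big)\,\mathcal Q(x\sqrt\rho)\,dx .$$
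This is c.m. because $\phi$ is nonnegative and convex for $n\ge3$. Hence $\sqrt\rho\,\mathcal LH$ is c.m.

The function $\sqrt\rho\,\mathcal LF=2\rho^{-1/2}\mathcal L[F']$ is also c.m. Thus (9) with $\epsilon=1/2$ proves the first assertion. With $p=0$, (9) shows that $-\rho^{-(n-3)/2}P'$ is a positive multiple of $\sqrt\rho\,\mathcal LH$. Since $H$ vanishes below $d_{\min}^2/4$, the support statement follows from Section II-A. ∎

## Appendix E: Proof of Theorem 4

In (a) and (b) we may assume $\epsilon<1/2$. There, $F$, $G$ and $H$ denote sums over all regions. By (9), $\Delta\ge\epsilon$ implies that $G$ satisfies (2).

**(a)** Take the points $\pm(0,0,1)$ and the vertices of an equilateral triangle of circumradius $1+\eta$, centered at the origin of the plane $x_3=0$. The facet between the first two points has $h=1$. It is a centered equilateral triangle with inradius
$$r=\frac{(1+\eta)^2-1}{2(1+\eta)}.$$
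Its contribution to $G(1+r^2x)$ is a function $\chi(x)\ge0$ that does not depend on $\eta$. This function is positive on $(0,1)$ and zero for $x\ge4$.

As $\eta\downarrow0$, the other facets have $h^2\to1/2$ or $3/4$. For each of them, $w'$ is the fraction of a circle that satisfies three linear inequalities. These remain nondegenerate in the limit, since no three limiting points are collinear. So the rest of $G(1+r^2x)$, including $pF$, tends to a constant locally uniformly in $x$.

Suppose $\Delta\ge\epsilon$ for all small $\eta$. Apply (2) with $u=1+4r^2$ and $d=r^2$. Fatou's lemma gives $0=\mathbb E\chi(4+U)\ge\mathbb E\chi(4-V)>0$, a contradiction.

**(b)** Identify $\mathbb R^4$ with $\mathbb C^2$. Let $L$ be a large integer and $\tau=L^{-2}\log L$. Take the $M=3L^2$ points
$$(\zeta,0),\qquad(0,\zeta'),\qquad(1+\tau)(\omega,\omega'),$$
where $\zeta,\zeta'$ range over the $L^2$-th roots of unity and $\omega,\omega'$ over the $L$-th roots. The first two families form Lenz's configuration. The third cuts off its $L^4$ facets at almost the same radius.

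The bisector of $(\zeta,0)$ and $(0,\zeta')$ consists of the points
$$\mathbf y=\big(\zeta(\tfrac12+t+\mathrm i\xi),\ \zeta'(\tfrac12+t+\mathrm i\xi')\big).$$
Its volume element is $\sqrt2\,dt\,d\xi\,d\xi'$, and the squared distance from $\mathbf y$ to either point is $\frac12+2t^2+\xi^2+\xi'^2$. The first two families impose $|\xi|,|\xi'|\le(\frac12+t)\tan(\pi/L^2)$. For $t=O(\tau)$, the third family imposes
$$t\ge(1+\tau)(2t-\tau)+O(L^{-2}),$$
that is, $t\le\tau(1+o(1))$, uniformly over the facets.

At the level $u=\frac12+2\tau^2x$, with $x>0$, we have $t=\pm\tau\sqrt x\,(1+o(1))$ and $|\partial u/\partial t|=4|t|$. The pair $(\xi,\xi')$ covers an area of $(1+o(1))\pi^2L^{-4}$. Both signs of $t$ are allowed when $x<1$, and only the negative sign when $x>1$. So the contribution of these $L^4$ facets to $\tau H(\frac12+2\tau^2x)$ converges, for $x\ne1$, to
$$g(x)=\begin{cases}2c_0x^{-1/2},&0<x<1,\\ c_0x^{-1/2},&x>1,\end{cases}\qquad c_0>0.$$
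The convergence is bounded on compact subsets of $(0,\infty)$. Put $g(x)=0$ for $x\le0$.

The other facets are negligible. If a point has a nonzero first coordinate, its region lies in the wedge where $\arg y_1$ is within $\pi/L$ of the argument of that coordinate. Two such points can share a facet only if these arguments differ by at most $2\pi/L$. The same holds for second coordinates. There are thus $O(L^3)$ other facets, all with $h^2\le1/3$ for large $L$. Since the constellation is bounded, (12) gives $\sum hw(1)=O(1)$. For $\frac12\le u\le1$, Lemma 1(a) and the Cauchy–Schwarz inequality bound their contribution to $H(u)$ by
$$C\sum(hw(1))^{1/2}=O(L^{3/2})=o(1/\tau).$$

The term $pF$ is also negligible. Disjointness of the regions gives $u^2\sum_i(1-A_i(u))\le C$ for $0<u\le1$. Hence
$$0\le Mu-F(u)\le\min(Mu,C/u)=O(L).$$
Also $\mathbb E\min(dV,1)=O(d^\epsilon)$. Fix $c>0$ and take $u=\frac12+2\tau^2$, $d=2c\tau^2$ in (2). Then $pF$ changes the difference of the two sides by $O(L^2d^\epsilon+L)=o(1/\tau)$.

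Suppose $\Delta\ge\epsilon$ for all large $L$. Multiply (2) by $\tau$, and use bounded convergence on the left and Fatou's lemma on the right. This gives $\mathbb Eg(1+cU)\ge\mathbb Eg(1-cV)$. Letting $c\downarrow0$ gives $c_0\ge2c_0$, a contradiction.

**(c)** For $n<8$ the claim follows from $p^*\ge0$. For $n\ge8$ we use a random constellation, in the manner of [17]. Draw $M$ independent uniform points from $\mathcal B(M^{1/n})$. Given the noise $\mathbf z$, the decision is correct when no other point falls in a ball of radius $\|\mathbf z\|$. The probability of this tends to $e^{-\|\mathbf z\|^n}$. The mean SER therefore tends to (8) with
$$F(u)=u^{k-1}(1-e^{-u^k}).$$
If $\Delta\ge3$ always held, then closure under mixtures and limits, together with (3), would give $F^{(4)}\ge0$.

Put $y=u^k$, $x=1/k\le1/4$, and $g_j=y^{-1}(y\,d/dy)^j(y-1+e^{-y})$. Since $kF=\frac d{du}(y-1+e^{-y})$,
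$$\frac{u^5F^{(4)}(u)}{k^4y}=g_5-10xg_4+35x^2g_3-50x^3g_2+24x^4g_1 .$$
At $y=3/2$ we have $g_j=1-e^{-3/2}r_j$, where $(r_1,\dots,r_5)=(1,-\frac12,-\frac54,\frac58,\frac{97}{16})$. The right side is then at most
$$-0.35-8.6x+45x^2-55x^3+19x^4\le-0.35+x(-8.6+45x-50x^2).$$
The last bracket increases on $[0,1/4]$ and equals $-0.475$ at $1/4$. So $F^{(4)}$ is negative at this point, a contradiction.

In (d) and (e) it is enough to put all the prior mass on $\mathbf s_1$. The c.m. functions are closed under pointwise limits, so an inadmissible exponent stays inadmissible for nearby positive priors.

**(d)** Choose $M-1$ distinct unit vectors $\mathbf v_j$ such that every unit vector is within distance $\delta\le C_n'M^{-1/(n-1)}$ of one of them. For large $M$, $\delta<1$. Take $\mathbf s_1=\mathbf 0$ and the points $2\mathbf v_j$. Then
$$\mathcal B\subseteq\mathcal K_1\subseteq\mathcal B(\sqrt{u_1}),\qquad u_1=(1-\delta^2/2)^{-2}.$$
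So $F=0$ on $[0,1]$, and $F=u^{k-1}$ for $u\ge u_1$. By (8) and (4), the logarithmic derivative of $u^{k-1}/(u-1)^\Delta$ is nonnegative at $u_1$. Hence $\Delta\le(k-1)(1-1/u_1)\le(k-1)\delta^2$.

**(e)** Take $\mathbf s_1=(1,0,\dots,0)$, together with increasing finite sets that become dense in the equator of the unit sphere. The region of $\mathbf s_1$ decreases to a circular cone of half-angle $\pi/4$. For this cone, $F=0$ on $[0,1/2]$.

For $u$ slightly above $1/2$, each meridian of the sphere of radius $\sqrt u$ about $\mathbf s_1$ leaves the cone along an arc of angle $2\arccos(1/\sqrt{2u})$. This arc stays away from the axis. Thus $F(u)$ has exact order $(u-1/2)^{1/2}$ as $u\downarrow1/2$.

If all these constellations had $\Delta\ge1/2+\epsilon$, the limit would satisfy (4) with exponent $1/2+\epsilon$. But $F(u)/(u-1/2)^{1/2+\epsilon}\to\infty$ as $u\downarrow1/2$, so this ratio is not nondecreasing. ∎
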